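# A CUBIC STEPSIZE THRESHOLD FOR REGULARIZED EXTRAGRADIENT-TYPE DYNAMICS OF MONOTONE LIPSCHITZ-TYPE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized dynamical systems select a solution of a monotone equilibrium problem by combining proximal steps of size $\lambda(t)$ with a vanishing regularization of weight $\alpha(t)$. For the extragradient-type system of N. H. Ha, the known strong convergence theorem requires $\lambda/\alpha\to0$. We ask how far this restriction can be relaxed for a monotone bifunction and a strongly monotone regularizer, both of Lipschitz type, and both convex and lower semicontinuous in the second variable.

We prove that $\lambda^3/\alpha\to0$ suffices, provided that $\alpha\to0$, $\int_0^\infty\lambda\alpha=\infty$ and both parameters vary slowly. Every strong global solution then converges strongly to the solution of the bilevel problem. An example in $\mathbb R^3$ shows that convergence can fail when $\lambda^3/\alpha\equiv1$.

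In particular, the schedules $\lambda=(t+t_0)^{-p}$, $\alpha=(t+t_0)^{-q}$ with $p,q>0$ give convergence for all such problems and all $t_0>0$ exactly when $q<3p$ and $p+q\le1$. The range known before was $q<p$, $p+q<1$.

**Keywords:** equilibrium problem, dynamical system, regularization, strong convergence, stepsize.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $f:H\times H\to\mathbb R$ satisfy $f(x,x)=0$ on $C$. The equilibrium problem [1] reads:

$$\text{Find } x^*\in C \text{ with } f(x^*,y)\ge0 \text{ for all } y\in C. \qquad (\mathrm{EP}(f,C))$$

We write $Sol(f,C)$ for its solution set. A strongly monotone bifunction $g$ singles out one element $\hat x$ of this set through the bilevel problem $\mathrm{EP}(g,Sol(f,C))$.

Anh, Hai and Dung [2] introduced a one-step regularized dynamical system for finding $\hat x$. Ha [3] proposed the two-step system (4) below. The main result there, [3, Theorem 3.2], gives strong convergence to $\hat x$ for Lipschitz-type bifunctions when

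$$\alpha\to0,\qquad \int_0^\infty\lambda\alpha\,dt=\infty,\qquad \frac{\lambda}{\alpha}\to0,\qquad \frac{\dot\alpha}{\lambda\alpha^2}\to0 .$$

The third condition compensates for the fact that the proximal mapping of a monotone bifunction need not be nonexpansive [4]. The standard estimate loses a term of order $\lambda^2$ per unit time, while the regularization gains one of order $\lambda\alpha$. The same balance governs regularized forward steps in discrete time [5].

More is known for systems governed by operators. The Tikhonov flow of a maximal monotone operator converges when its vanishing, nonintegrable parameter has bounded variation [6]. For continuous operators, a vanishing logarithmic derivative also suffices [7]. The regularized systems of [8, 9] use cocoercivity or a correction term involving the operator, whereas both steps of (4) use the same function $f(x,\cdot)$. For smooth monotone variational inequalities, the flow with a single projection is stable without a small stepsize, thanks to a Lyapunov function built from Fukushima's gap function [10, 11]. This suggests that $\lambda/\alpha\to0$ is too restrictive, but that argument does not cover two proximal steps or general bifunctions.

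In this paper we keep the system of [3] and add no hypothesis on $f$ or $g$. Theorem 3.1 contains [3, Theorem 3.2] and, for slowly varying parameters, replaces $\lambda/\alpha\to0$ by $\lambda^3/\alpha\to0$. The main new step is Lemma 3.4, which shows that the loss is essentially of order $\lambda^4$ after integration in time. Theorem 4.1 shows that the exponent $3$ is optimal in this class of bifunctions. To our knowledge, both results are new. We use two classical devices from the theory of monotone evolution equations: comparison of a trajectory with its time translates [12], and weak limits of time averages [13].

Section 2 collects properties of Lipschitz-type bifunctions. Section 3 proves the convergence theorem and discusses discretization. Section 4 contains the counterexample and the classification of power schedules.

## 2. PRELIMINARIES

Let $h$ be an equilibrium bifunction on $C$, that is, $h(x,x)=0$ for $x\in C$. We call $h$

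(i) *monotone* if $h(x,y)+h(y,x)\le0$ on $C$;

(ii) *$\gamma$-strongly monotone*, with $\gamma>0$, if $h(x,y)+h(y,x)\le-\gamma\|x-y\|^2$ on $C$;

(iii) *of Lipschitz type* with constant $L$ if

$$h(x,y)+h(y,z)\ge h(x,z)-L\|x-y\|\|y-z\|\quad\forall x,y,z\in C. \tag{LC}$$

Let $G:C\to\mathbb R$ be convex and lower semicontinuous. Then $G$ has a continuous affine minorant. The minimizer $z=\mathrm{prox}_G(x)$ of $G+\frac12\|\cdot-x\|^2$ over $C$ is characterized by (see [14])

$$G(\xi)-G(z)+\langle z-x,\xi-z\rangle\ge0\quad\forall \xi\in C. \tag{1}$$

**Lemma 2.1.** *Let $h$ be a monotone equilibrium bifunction that satisfies (LC) and is convex and lower semicontinuous in its second variable. For all $a,b,\xi,\xi'\in C$,*

$$|h(\xi,\xi')-h(a,\xi')+h(a,\xi)|\le L\max\{\|a-\xi\|,\|a-\xi'\|\}\,\|\xi-\xi'\|, \tag{2}$$

$$h(a,\xi)-h(a,\xi')\le h(b,\xi)-h(b,\xi')+L\|a-b\|\big(\|b-\xi\|+\|a-\xi'\|\big). \tag{3}$$

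*Moreover, $h$ is Borel on $C\times C$ and upper semicontinuous in its first variable. If $\bar x\in C$ and $h(\xi,\bar x)\le0$ for all $\xi\in C$, then $\bar x\in Sol(h,C)$.*

*Proof.* Applying (LC) to $(a,\xi,\xi')$ and $(a,\xi',\xi)$ and using monotonicity gives (2). Adding (LC) for $(a,b,\xi)$ and $(b,a,\xi')$ and using monotonicity gives (3).

For fixed $a$, the bifunction inside the modulus in (2) satisfies (LC) and is $O(\|\xi-\xi'\|)$ on bounded sets. Hence it is Lipschitz on bounded sets, which gives the two regularity assertions.

The last assertion is Minty's lemma. For $\xi_\tau=\bar x+\tau(\xi-\bar x)$, convexity gives $0=h(\xi_\tau,\xi_\tau)\le\tau h(\xi_\tau,\xi)$. Divide by $\tau$ and let $\tau\downarrow0$. ■

## 3. REGULARIZED EXTRAGRADIENT-TYPE DYNAMICAL SYSTEM

The system of [3] is

$$\begin{cases} z(t)=\mathrm{prox}_{\lambda(t)(f(x(t),\cdot)+\alpha(t)g(x(t),\cdot))}\big(x(t)\big),\\ y(t)=\mathrm{prox}_{\lambda(t)(f(x(t),\cdot)+\alpha(t)g(z(t),\cdot))}\big(z(t)\big),\\ \dot x(t)+x(t)=y(t),\qquad x(0)=x^0\in C.\end{cases} \tag{4}$$

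A *strong global solution* is a locally absolutely continuous function $x:[0,\infty)\to H$ with $x(0)=x^0$ that satisfies (4) almost everywhere. Conditions for existence are given in [3, Theorem 3.1]. We do not need uniqueness. Every solution satisfies

$$x(t')=e^{t-t'}x(t)+\int_t^{t'}e^{s-t'}y(s)\,ds\qquad(t\le t'), \tag{5}$$

so it stays in $C$.

**Assumption 3.1.** The equilibrium bifunctions $f$ and $g$ satisfy:

(A1) $f$ is monotone, $g$ is $\gamma$-strongly monotone, and both satisfy (LC) with constant $L$;

(A2) $f(x,\cdot)$ and $g(x,\cdot)$ are convex and lower semicontinuous on $C$ for each $x\in C$;

(A3) $\mathrm{EP}(g,Sol(f,C))$ has a solution $\hat x$, which is then unique.

**Assumption 3.2.** The function $\lambda>0$ is continuous, the function $\alpha>0$ is of class $C^1$, and:

(B1) $\alpha\to0$ and $\int_0^\infty\lambda\alpha\,dt=\infty$;

(B2) $\int_0^\infty|\dot\alpha|\,dt<\infty$ or $\dot\alpha/(\lambda\alpha)\to0$;

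(B3) either (a) $\lambda/\alpha\to0$, or (b) $\lambda$ is of class $C^1$ and

$$\frac{\lambda^3}{\alpha}\to0,\qquad \Big(1+\frac\lambda\alpha\Big)\Big(\frac{|\dot\lambda|}{\lambda}+\frac{|\dot\alpha|}{\alpha}\Big)\to0 .$$

**Remark 3.1.** The hypotheses of [3, Theorem 3.2] imply both assumptions, with alternative (a). The main point here is alternative (b). After the time change $ds=\lambda\,dt$, the two options in (B2) are those of [6] and [7]. The schedules $\lambda=(t+t_0)^{-p}$, $\alpha=(t+t_0)^{-q}$ satisfy Assumption 3.2 whenever $0<q<3p$ and $p+q\le1$.

### 3.1. Estimates along a strong global solution

Let Assumptions 3.1 and 3.2 hold, and fix a strong global solution. In both alternatives $\lambda\to0$. We work on $[T,\infty)$ with $T$ sufficiently large, so that in particular $\lambda,\alpha\le1$. Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on times or test points. We suppress the argument $t$, and a subscript $s$ denotes a time shift: $\phi_s(t)=\phi(t+s)$.

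After a translation, $\hat x=0$. Put

$$\beta=\lambda\alpha,\quad F=\lambda f+\beta g,\quad V=\|x\|^2,$$
$$u=z-x,\quad w=y-z,\quad v=u+w,\quad d^2=\|u\|^2+\|w\|^2 .$$

The function $\varphi=f(0,\cdot)$ is nonnegative on $C$. Choose $c>0$ such that

$$\psi(\xi):=g(0,\xi)+\gamma\|\xi\|^2+c\ge\tfrac\gamma2(1+\|\xi\|^2)\quad\text{on } C,$$

and set $P=\lambda\varphi+\beta\psi$. Then $|g(0,\cdot)|\lesssim\psi$. By (A1) and (2),

$$F(\xi,0)\le c\beta-P(\xi),\qquad F(\xi,\xi')=P(\xi')-P(\xi)+O\big(\lambda(\|\xi\|+\|\xi'\|)\|\xi-\xi'\|\big). \tag{6}$$

**Lemma 3.1.** *The functions $y,z$ are continuous, so $\dot x=v$ everywhere. There are measurable $H$-valued functions $\chi,\rho$ with $\|\chi\|,\|\rho\|\le3L\lambda d$ such that, for all $\xi\in C$,*

$$F(x,\xi)-F(x,z)+\langle u,\xi-z\rangle\ge0, \tag{7}$$

$$\Gamma(\xi):=F(x,\xi)-F(x,y)+\langle w,\xi-y\rangle\ge-\beta L\|u\|\big(\|x-\xi\|+\|w\|\big), \tag{8}$$

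$$F(z,\xi)\ge\langle\chi-u,\xi-z\rangle,\qquad F(y,\xi)\ge\langle\rho-w,\xi-y\rangle, \tag{9}$$

$$\langle v,x-\xi\rangle+\tfrac14d^2\le F(z,\xi)+F(y,\xi)+O(\lambda^2\|x-\xi\|^2). \tag{10}$$

*In particular,*

$$\langle v,x\rangle+\tfrac14d^2+P(z)+P(y)\le2c\beta+O(\lambda^2V). \tag{11}$$

*Proof.* Inequality (7) is (1) for $z$. Inequality (8) follows from (1) for $y$ and from (3) with $h=g$, $a=z$, $b=x$, $\xi'=y$.

Next, (1) for $y$ and (LC) give

$$F(y,\xi)+\langle w,\xi-y\rangle+3L\lambda d\,\|\xi-y\|\ge0\quad\forall\xi\in C,$$

with equality at $\xi=y$. The last two terms are continuous and convex in $\xi$, so the subdifferential sum rule yields a vector $\rho$ as in (9) with the stated bound. We obtain $\chi$ in the same way. Among all vectors satisfying (9) we choose those of least norm.

Adding the inequalities (9) and using

$$\langle u,z-\xi\rangle+\langle w,y-\xi\rangle=\langle v,x-\xi\rangle+\tfrac12d^2+\tfrac12\|v\|^2,$$

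we obtain (10) by Young's inequality, since $\lambda$ is small. Then (6) gives (11).

By (11), the quantities $d$, $P(z)$ and $P(y)$ are locally bounded in time. Add (7) at time $t$ with $\xi=z_s$ to (7) at time $t+s$ with $\xi=z$, and apply (3). As $s\to0$, this gives

$$\|z_s-z\|^2\le(F-F_s)(x,z_s)-(F-F_s)(x,z)+o(1).$$

The right side tends to zero, because $f(x,z_s)$ and $g(x,z_s)$ stay bounded by (2). So $z$ is continuous. The same argument, applied to (1) for $y$, shows that $y$ is continuous.

It remains to check measurability. By upper semicontinuity in the first variable, (9) is preserved when $t_n\to t$ and $\rho(t_n)$ converges weakly. Hence $\|\rho\|$ is lower semicontinuous. On a compact set where $\|\rho\|$ is continuous, such a weak limit has least norm, so it equals $\rho(t)$ and the convergence is strong. By Lusin's theorem $\rho$ is measurable, and likewise $\chi$. ■

Call an interval $[a,b]$ *short* if $\int_a^b\beta\le1$.

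**Lemma 3.2.** *Suppose that $x$ is bounded. Let $\eta$ be a continuous $C$-valued function with $\eta-\frac12(y+z)\to0$. Then $\int_a^b\beta\,g(0,\eta)\,dt\ge-o(1)$ as $a\to\infty$, uniformly over short intervals.*

*Proof.* By (11), $y$ and $z$ are bounded, so $g(0,\eta)$ is bounded below. Consider short intervals $I_n=[a_n,b_n]$ with $a_n\to\infty$. Passing to a subsequence, assume that $\int_{I_n}\beta\to m$. The case $m=0$ is clear.

If $m>0$, we may also assume that the $\beta$-weighted means of $\frac12(y+z)$ over $I_n$ converge weakly to some $\bar x\in C$. The means of $\eta$ have the same weak limit. Fix $\xi\in C$ and multiply (10) by $\alpha$. Since $g(\xi,\cdot)$ is bounded below on bounded sets, monotonicity gives

$$\beta\,[f(\xi,z)+f(\xi,y)]\le-\frac\alpha2\,\frac{d}{dt}\|x-\xi\|^2+o(\beta).$$

By (B2), $\int_{I_n}|\dot\alpha|\to0$. An integration by parts therefore shows that the integral of the right side over $I_n$ tends to zero. Jensen's inequality and weak lower semicontinuity give $f(\xi,\bar x)\le0$. Thus $\bar x\in Sol(f,C)$ by Lemma 2.1, and

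$$\liminf_n\int_{I_n}\beta\,g(0,\eta)\,dt\ge m\,g(0,\bar x)\ge0.\qquad ■$$

For the rest of this subsection, assume alternative (b). Define

$$\theta=\lambda^2+\beta+\frac{|\dot\lambda|}\lambda+\frac{|\dot\alpha|}\alpha,\qquad Q=P(x),\qquad N=Q+\lambda^2V,\qquad V^*(t)=\max_{[T,t]}V,$$

$$D=\Gamma(x)=-F(x,y)-\langle w,v\rangle .$$

Alternative (b) and the bound $Q\ge\frac\gamma2\beta(1+V)$ give

$$(1+\lambda/\alpha)\,\theta\to0,\qquad N\lesssim(1+\lambda/\alpha)\,Q. \tag{12}$$

Also $\lambda_s/\lambda\to1$ and $\alpha_s/\alpha\to1$, uniformly for $|s|\le4$.

**Lemma 3.3.** *Under alternative (b), the following hold.*

(i) *$d^2+P(z)+P(y)+|D|\lesssim N$.*

(ii) *$\|u-w\|^2\le D+O(\beta N)$, and*

$$\tfrac12\dot V\le2c\beta-(2-o(1))\,Q+2D. \tag{13}$$

(iii) *$N_s\lesssim N$ for $0\le s\le4$, and $N=o(1+V^*)$.*

*Proof.* (i) Take $\xi=x$ in (10) and use (6):

$$\tfrac14d^2+P(z)+P(y)\le2Q+O\big(\lambda(\sqrt V+d)d\big).$$

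Young's inequality gives the bound for $d^2+P(z)+P(y)$. The bound for $D$ then follows from (6).

(ii) Put $D'=-F(x,z)-\|u\|^2$. By (7) with $\xi=x$, we have $D'\ge0$. Taking $\xi=y$ in (7) and $\xi=z$ in (8) gives

$$\|w\|^2-O(\beta N)\le F(x,z)-F(x,y)\le\langle u,w\rangle. \tag{14}$$

Consequently

$$D-D'\ge\|u\|^2-\langle u,w\rangle-O(\beta N)\ge\|u-w\|^2-O(\beta N),$$

which proves the first claim. Adding (7) and (8) at $\xi=0$ gives

$$\langle v,x\rangle\le2F(x,0)+D+D'+O\big(\sqrt{\beta N}\sqrt{\beta V}+\beta N\big).$$

Here $\beta V\lesssim Q$, and $\beta N=o(Q)$ by (12). Now (6) yields (13).

(iii) By (5) and Jensen's inequality, $Q$ is locally bounded, and $Q_s\lesssim Q+\int_0^sN_r\,dr$ for $0\le s\le4$. By (11), $V_s\lesssim V+\beta$. Gronwall's lemma then gives $N_s\lesssim N$.

Next, (14) gives $\langle w,v\rangle\ge-O(\beta N)$, so (8) at $\xi=x$ implies $F(x,y)\le O(\beta N)$. By (6) and (i),

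$$P(y)\le Q+o(Q+V).$$

Let $\tilde\varphi$ solve $\dot{\tilde\varphi}+\tilde\varphi=\varphi(y)$ with $\tilde\varphi(T)=\varphi(x(T))$. Define $\tilde\psi$ likewise, and put $\tilde Q=\lambda\tilde\varphi+\beta\tilde\psi$. Then $\tilde Q\ge Q$ by Jensen's inequality, and almost everywhere

$$\dot{\tilde Q}\le P(y)-\tilde Q+\theta\tilde Q .$$

Fix $n\ge1$ and let $E=\frac12V+n\tilde Q$. By (11),

$$\dot E\le-\tilde Q+(n-1)\big(P(y)-\tilde Q\big)+o(\tilde Q+1+V)\le-\tilde Q+o(\tilde Q+1+V).$$

Whenever $E\ge1+V^*$, we have $n\tilde Q\ge\frac12(1+V^*)$, and so $\dot E\le-1/(4n)$ if $t$ is large. Since $V^*$ is nondecreasing, eventually $nQ\le E\le1+V^*$. As $n$ is arbitrary and $\lambda\to0$, we conclude that $N=o(1+V^*)$. ■

By (13), the loss to be controlled is $D$. The next lemma improves the pointwise bound $|D|\lesssim N$ by the factor $\theta$ on average. Put

$$M=\sup_{|s|\le2}N_s,\qquad \vartheta=\sup_{|s|\le2}\theta_s .$$

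**Lemma 3.4.** *Under alternative (b), for all $b\ge a\ge T+2$,*

$$\int_a^bD\,dt\lesssim R:=\int_a^b\vartheta M\,dt+M(a)+M(b).$$

*Proof.* Integrals without limits are taken in $t$ over $[a,b]$. All estimates are uniform in $|s|\le1$.

By Lemma 3.3(i), any two points $\xi,\xi'$ of the family $\{x_s,y_s,z_s:|s|\le1\}$ satisfy

$$\|\xi-\xi'\|^2+\lambda^2\|\xi\|^2+P(\xi)\lesssim M.$$

Hence $\lambda|f(\xi,\xi')|+\beta|g(\xi,\xi')|\lesssim M$ by (2). For such points, the definition of $\theta$ and Lemma 3.1 therefore give

$$|F_s(\xi,\xi')-F(\xi,\xi')|\lesssim\vartheta M,\qquad \Gamma_s(\xi)\ge-O(\vartheta M),\qquad \|\chi_s\|^2+\|\rho_s\|^2\lesssim\vartheta M. \tag{15}$$

We also use a shift rule. If $\phi$ is measurable and $|\phi|\lesssim\sup_{|r|\le1}N_r$, then

$$\int(\phi_s-\phi)=\int_b^{b+s}\phi\,dt-\int_a^{a+s}\phi\,dt=O(R). \tag{16}$$

*Step 1. The velocity is nearly constant on unit time intervals.* Fix $0<h\le1$ and write $\delta\phi=\phi_h-\phi$. Use (9) at times $t$ and $t+h$, together with monotonicity and (15):

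$$\langle\delta u-\delta\chi,\ \delta x+\delta u\rangle\le O(\vartheta M),\qquad \langle\delta w-\delta\rho,\ \delta x+\delta v\rangle\le O(\vartheta M).$$

Note that $\|\delta u\|^2+\langle\delta w,\delta v\rangle=\frac12(\|\delta u\|^2+\|\delta w\|^2+\|\delta v\|^2)$. Put $\kappa=\chi+\rho$. Adding the two inequalities and applying Young's inequality, we get

$$\frac12\frac d{dt}\|\delta x\|^2+\frac14\big(\|\delta w\|^2+\|\delta v\|^2\big)\le\langle\delta\kappa,\delta x\rangle+O(\vartheta M).$$

Apply (16) first to $\phi=\langle\kappa,x-x_{-h}\rangle$ and then to $\phi=\|\delta v\|^2$:

$$\int\langle\delta\kappa,\delta x\rangle=-\int\Big\langle\kappa,\int_{-h}^0(\delta v)_r\,dr\Big\rangle+O(R)\le\frac18\int\|\delta v\|^2+O(R).$$

Since $\|\delta x(a)\|^2\lesssim M(a)$, it follows that

$$\int\big(\|w_s-w\|^2+\|v_s-v\|^2\big)\lesssim R \tag{17}$$

for $0\le s\le1$. By (16), this also holds for $-1\le s\le0$.

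Call an $H$-valued function *small* if the integral of its squared norm is $O(R)$. By (15) and (17), the following functions are small:

$$\rho_s,\quad w_s-w,\quad v_s-v,\quad x_s-x-sv=\int_0^s(v_r-v)\,dr,\quad y_s-y-sv,\quad x-y_{-1}.$$

For the last two we used $y=x+v$. The inner product of two small functions has integral $O(R)$.

*Step 2. The function $\Gamma$ is nearly zero at past values of $y$.* Put $Z=\int\|u-w\|^2$ and $R'=R+\sqrt{RZ}$. Since $v=2w+(u-w)$,

$$\langle w_s-w,v\rangle=\|w_s\|^2-\|w\|^2-\|w_s-w\|^2+\langle w_s-w,u-w\rangle .$$

Also $\langle\rho_s,v\rangle=\langle\rho_s,v_s\rangle-\langle\rho_s,v_s-v\rangle$. With $\Sigma=\int\langle\rho,v\rangle$, relations (16) and (17) therefore give

$$\int\langle w_s-w,v\rangle=O(R'),\qquad \int\langle\rho_s-w_s+w,\,v\rangle=\Sigma+O(R'). \tag{18}$$

By (3), we may replace the base point $x$ by $y_{-1}$:

$$F(x,y_s)-F(x,y)\le F(y_{-1},y_s)-F(y_{-1},y)+O\big(\lambda\sqrt M\,\|x-y_{-1}\|\big).$$

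Now use $F(y_{-1},y_s)\le-F(y_s,y_{-1})$, and apply (15) and (9) at times $t+s$ and $t-1$. This yields

$$\Gamma(y_s)\le\langle\rho_s-w_s+w,\ y_s-y_{-1}\rangle-\langle\rho_{-1}-w_{-1}+w,\ y-y_{-1}\rangle+O\big(\vartheta M+\|x-y_{-1}\|^2\big).$$

In both inner products the first factor is small. The second factors differ from $(1+s)v$ and $v$, respectively, by small functions. Thus (18) gives

$$\int\Gamma(y_s)\le s\Sigma+O(R').$$

For $s=1$ the left side is at least $-O(R)$ by (15), so $\Sigma\ge-O(R')$. Consequently

$$\int\Gamma(y_s)\le O(R')\qquad(-1\le s\le0). \tag{19}$$

*Step 3. Convexity.* We have $\Gamma(\xi)=F(x,\xi)+D+\langle w,\xi-x\rangle$. Add the corresponding formulas for $\Gamma(x_{-1})$ and $\Gamma_{-1}(x)$, and use monotonicity and (15):

$$\Gamma(x_{-1})\le D+D_{-1}+\langle w_{-1}-w,\ x-x_{-1}\rangle+O(\vartheta M).$$

Since $x-x_{-1}-v$ is small, (16) and (18) give $\int\Gamma(x_{-1})\le2\int D+O(R')$. The function $\Gamma$ is convex and lower semicontinuous, so (5) implies

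$$D=\Gamma(x)\le e^{-1}\,\Gamma(x_{-1})+\int_{-1}^0e^s\,\Gamma(y_s)\,ds .$$

Integrating and using (19), we find $(1-2/e)\int D\le O(R')$, where $1-2/e>0$.

Finally, Lemma 3.3(ii) gives $Z\le\int D+O(R)\lesssim R+\sqrt{RZ}$. Hence $Z\lesssim R$ and $R'\lesssim R$, which completes the proof. ■

### 3.2. Trajectory convergence analysis

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, every strong global solution of (4) converges strongly to $\hat x$ as $t\to\infty$.*

*Proof.* We first show that $V$ is bounded and that, uniformly over short intervals,

$$V(b)-V(a)+\gamma\int_a^b\beta V\,dt\le o(1)\qquad(a\to\infty). \tag{20}$$

*Alternative (a).* Here $\lambda^2=o(\beta)$. Note that $\|z\|^2+\|y\|^2\ge V-3d^2$. Inserting $\psi\ge\frac\gamma2\|\cdot\|^2$ into (11) gives $\frac12\dot V\le2c\beta-\frac\gamma4\beta V$ for large $t$, so $V$ is bounded. Inserting instead the definition of $\psi$, and using convexity of $g(0,\cdot)$, gives

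$$\tfrac12\dot V\le-\tfrac\gamma2\beta V-2\beta\,g\big(0,\tfrac12(y+z)\big).$$

Lemma 3.2 now yields (20).

*Alternative (b).* By Lemma 3.3(iii), $M\lesssim N_{-2}$. Hence $\vartheta M=o(Q_{-2})$ by (12). The same lemma gives $M(a)+M(b)=o(1+V^*(b))$ as $a\to\infty$, and clearly $\int_{a-2}^aQ\le2M(a)$. Integrating (13) and applying Lemma 3.4, we obtain numbers $\varepsilon_a\to0$ such that, for all $b\ge a$,

$$\tfrac12\big(V(b)-V(a)\big)\le\int_a^b\big[2c\beta-(2-\varepsilon_a)Q\big]dt+\varepsilon_a\big(1+V^*(b)\big). \tag{21}$$

Suppose that $V$ is unbounded. Choose $b_n$ with $V(b_n)=V^*(b_n)\to\infty$, and let $a_n$ be the last time before $b_n$ at which $V=\frac12V(b_n)$. Then $a_n\to\infty$. Since $Q\ge\frac\gamma2\beta V$, the integrand in (21) is nonpositive on $[a_n,b_n]$ for large $n$. So $\frac14V(b_n)\le\varepsilon_{a_n}(1+V(b_n))$, a contradiction.

Thus $V$ is bounded. By Lemma 3.3, $d\to0$, so Lemma 3.2 applies with $\eta=x$. Inserting $Q\ge\beta(g(0,x)+\gamma V+c)$ into (21) gives (20).

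*Conclusion.* Let $\ell=\limsup V$ and choose $b_n\to\infty$ with $V(b_n)\to\ell$. By (B1), for large $n$ there are $a_n\to\infty$ with $\int_{a_n}^{b_n}\beta=1$. Applying (20) on $[t,b_n]$ shows that $V(t)\ge\ell-o(1)$ uniformly for $t\in[a_n,b_n]$. Applying it on $[a_n,b_n]$ then gives

$$\gamma\ell\le V(a_n)-V(b_n)+o(1)\le o(1).$$

Hence $\ell=0$. ■

### 3.3. Discretized iterative methods

The larger stepsizes do not carry over to the Euler scheme REA1 of [3]. This scheme is $x^{k+1}=(1-\tau_k)x^k+\tau_ky^k$, with $y^k$ computed as in (4) and $\tau_k\ge\tau>0$.

Take $C=H=\mathbb R^2\cong\mathbb C$, $f(x,y)=\langle i\Omega x,y-x\rangle$ with $\tau\Omega^2\ge2$, and $g(x,y)=\langle x,y-x\rangle$. Then $\hat x=0$ and

$$x^{k+1}=\big(1-\nu_k\lambda_k(\alpha_k+i\Omega)\big)x^k,\qquad \nu_k=\tau_k(2-\lambda_k\alpha_k).$$

If $\alpha_k\le\lambda_k\le1$, the multiplier has squared modulus at least $1+\nu_k\lambda_k(\nu_k\lambda_k\Omega^2-2\alpha_k)\ge1$. So for $\lambda_k=(k+1)^{-p}$ and $\alpha_k=(k+1)^{-q}$, the restriction $q<p$ cannot be removed from REA1.

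## 4. EXAMPLES

We now show that the exponent $3$ cannot be increased. Apart from the symbols in (4) and $\beta=\lambda\alpha$, the notation of this section is independent of Section 3.

The construction adds to a rotation a penalty for leaving the unit ball. The penalty is tilted so that both proximal points lie where it vanishes. It therefore exerts no force on the trajectory, but it supplies enough monotonicity to accommodate an outward field of size $\lambda^3$.

**Example 4.1.** In $H=\mathbb R^3$, let

$$C=\{x:\ x_1^2+x_2^2\le1,\ 0\le x_3\le1\},\qquad Jx=(-x_2,x_1,0),\qquad \varepsilon(x)=\tfrac12(\|x\|^2-1).$$

With $K=10^6$, define

$$\Phi(r,\zeta)=\max_{s\ge0}\Big(rs-\frac{\zeta s^2}2-\frac{Ks^3}3\Big).$$

This function is finite, nonnegative and convex on $\mathbb R^2$, and it vanishes when $r\le0\le\zeta$. For $\zeta\ge0$, the maximizer $S=S(r,\zeta)$ solves $\zeta S+KS^2=\max\{r,0\}$. For $\zeta>0$ we have $\nabla\Phi=(S,-S^2/2)$.

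For $x\in C$ and $\xi\in\mathbb R^3$, put $\sigma(x)=S(\varepsilon(x),x_3)$, $\pi(x)=\Phi(\varepsilon(x),x_3)$ and

$$\ell(x,\xi)=\varepsilon(x)+\langle x-10\sigma(x)Jx,\ \xi-x\rangle=\varepsilon(\xi)-\tfrac12\|\xi-x\|^2-10\sigma(x)\langle Jx,\xi\rangle .$$

Let $m_1,m_2$ be locally Lipschitz functions on $(0,1]$ such that, almost everywhere,

$$|m_i(\zeta)|\le\delta,\qquad |\zeta m_i'(\zeta)|\le\delta,\qquad \delta=1/200. \tag{22}$$

Set $m(x)=(m_1(x_3)x_1,\,m_1(x_3)x_2,\,m_2(x_3))$ and $B(x)=\sigma(x)^3m(x)$, with $B(x)=0$ when $x_3=0$. Finally, define

$$k(x,\xi)=\Phi(\ell(x,\xi),\xi_3)-\pi(x),\qquad f(x,\xi)=k(x,\xi)+\langle B(x)-Jx,\ \xi-x\rangle,$$

and put $f(x,\cdot)=0$ for $x\notin C$. Then $f(x,x)=0$, and $f(x,\cdot)$ is finite and convex on $\mathbb R^3$.

**Lemma 4.1.** *The field $B$ is Lipschitz on $C$. The bifunction $f$ is continuous, monotone and of Lipschitz type on $C$, and $Sol(f,C)=\{(0,0)\}\times[0,1]$.*

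*Proof.* For $x,\xi\in C$ write

$$d=\|x-\xi\|,\quad \sigma=\sigma(x),\quad \tau=\sigma(\xi),\quad s=S(\ell(x,\xi),\xi_3),\quad s'=S(\ell(\xi,x),x_3).$$

*Step 1. Elementary bounds.* Since $\varepsilon(x)\le x_3^2/2$, we have $\sigma\le10^{-3}x_3$. Let $d_0$ be the distance between $(x_1,x_2)$ and $(\xi_1,\xi_2)$. Then $|\langle Jx,\xi\rangle|\le d_0$ and $10\sigma d_0-d_0^2/2\le50\sigma^2$. Therefore

$$\ell(x,\xi)\le\tfrac12\xi_3^2-\tfrac12(\xi_3-x_3)^2+50\sigma^2\le x_3\xi_3-\tfrac14x_3^2\le\min\{x_3\xi_3,\ \xi_3^2\}.$$

The equation for $S$ now gives

$$\sigma,s'\le10^{-3}x_3,\qquad \tau,s\le10^{-3}\xi_3,\qquad s\le x_3. \tag{23}$$

Subtracting the equations for $S=S(r,\zeta)$ and $\bar S=S(\bar r,\bar\zeta)$ gives

$$\big(\zeta+K(S+\bar S)\big)|S-\bar S|\le|r-\bar r|+\bar S|\zeta-\bar\zeta| .$$

Both $|\varepsilon(x)-\varepsilon(\xi)|$ and $|\ell(x,\xi)-\varepsilon(x)|$ are at most $\frac32d$. This proves the first three of the inequalities

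$$|\sigma^2-\tau^2|\le d,\qquad x_3|\sigma-\tau|\le2d,\qquad \sigma|s-\sigma|\le d,\qquad |s-\tau|\le d. \tag{24}$$

The fourth follows from (23) if $d\ge\xi_3$. Otherwise $x_3\le2\xi_3$, and $\xi_3|s-\tau|\le\frac12d^2+10\sigma d\le\xi_3d$. In particular, $\sigma(\cdot)$ and $k$ are continuous.

*Step 2. Monotonicity.* The function maximized in $\pi(\xi)$ is $\xi_3$-strongly concave on $[0,\infty)$, with maximizer $\tau$. Hence

$$\Phi(\ell(x,\xi),\xi_3)\le\pi(\xi)-\tfrac12\xi_3(s-\tau)^2-\tfrac12sd^2-10s\sigma\langle Jx,\xi\rangle .$$

Add the symmetric inequality, and use $s\sigma-s'\tau=s'(s-\tau)+s(\sigma-s')$:

$$k(x,\xi)+k(\xi,x)\le-\tfrac12\big[\xi_3(s-\tau)^2+x_3(s'-\sigma)^2+(s+s')d^2\big]+10s'|s-\tau|d+10s|s'-\sigma|d .$$

We claim that

$$10s'|s-\tau|d\le\tfrac14\big[s'd^2+\xi_3(s-\tau)^2\big].$$

If $x_3\le2\xi_3$, this follows from Young's inequality and $100s'\le\xi_3/5$. Otherwise $d>\xi_3$, and $10|s-\tau|\le d/100$ by (23).

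The claim and its symmetric version give

$$k(x,\xi)+k(\xi,x)\le-\tfrac14\big[x_3(s'-\sigma)^2+s'd^2\big]\le-\tfrac1{16}\min\{\sigma^3,\sigma d^2\}. \tag{25}$$

For the last step, use $x_3\ge\sigma$ and distinguish the cases $s'\le\sigma/2$ and $s'>\sigma/2$.

By symmetry, assume $\sigma\ge\tau$. Then $\tau\le\min\{x_3,\xi_3\}$, and $\sigma^3-\tau^3\le\frac32\sigma d$ by (24). By (22), $\|m\|\le2\delta$ and, if $\tau>0$, $\|m(x)-m(\xi)\|\le3\delta d/\min\{x_3,\xi_3\}$. It follows that

$$\|B(x)-B(\xi)\|\le\min\{4\delta\sigma^3,\ 6\delta\sigma d\}.$$

So $B$ is Lipschitz and $f$ is continuous. Since $d\le3$ and $12\delta<1/16$, inequality (25) shows that $f$ is monotone.

*Step 3. The Lipschitz-type condition.* Write

$$f(x,\xi)=\pi(\xi)-\pi(x)+\big\langle B(x)-(1+10\sigma(x)^2)Jx,\ \xi-x\big\rangle+n(x,\xi),$$

$$n(x,\xi)=\Phi(\ell(x,\xi),\xi_3)-\pi(\xi)+10\sigma(x)^2\langle Jx,\xi\rangle .$$

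The vector field in the first line is Lipschitz, so it suffices to prove (LC) for $n$. This function vanishes on the diagonal and is locally Lipschitz where $x_3,\xi_3>0$. With $e_3=(0,0,1)$, almost everywhere

$$\nabla_\xi n=s(x-\xi)+(s-\tau)\big(\xi-\tfrac12(s+\tau)e_3\big)-10\sigma(s-\sigma)Jx,$$

$$\nabla_xn=s(\xi-x)-10(s-2\sigma)\langle Jx,\xi\rangle\nabla\sigma+10\sigma(s-\sigma)J\xi .$$

By (24), $\|\nabla\sigma\|\le2/x_3$. So (23) and (24) bound both gradients by $c_0d$, with an absolute constant $c_0$. By continuity, the resulting bounds on increments of $n$ along segments hold on all of $C\times C$.

Let $a,b,\xi\in C$. If $\|a-b\|\le\|b-\xi\|$, then

$$|n(a,\xi)-n(b,\xi)|+|n(a,b)|\le3c_0\|a-b\|\|b-\xi\| .$$

Otherwise the same bound holds for $|n(a,\xi)-n(a,b)|+|n(b,\xi)|$. This proves (LC).

*Step 4. The solution set.* If $x\in C$ and $\|x\|\le1$, then $\sigma(x)=\pi(x)=0$, so $f(x,\xi)\ge-\langle Jx,\xi\rangle$. Thus all points of $\{(0,0)\}\times[0,1]$ are solutions. Conversely, by monotonicity a solution $\xi$ satisfies $\langle Jx,\xi\rangle\ge0$ for all such $x$. This forces $\xi_1=\xi_2=0$. ■

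**Theorem 4.1.** *Let $p>0$, $q\ge3p$ and $p+q\le1$. There are a bifunction $f$ as in Example 4.1 and a number $\gamma>0$ with the following property. Take $g(x,\xi)=\gamma\langle x,\xi-x\rangle$, $\lambda=(t+t_0)^{-p}$ and $\alpha=(t+t_0)^{-q}$, with any sufficiently large $t_0$. Then, for some $x^0\in C$, system (4) has a unique strong global solution, and its distance to $Sol(f,C)$ tends to $1$.*

By Lemma 4.1, these data satisfy Assumption 3.1 with $\hat x=0$. They also satisfy all the hypotheses on $f$ and $g$ in [3, Theorem 3.2].

*Proof.* Put $\zeta=4\lambda$, $r=\sqrt{1-(1-4/K)\zeta^2}$ and $\mu=\lambda(2-\gamma\beta)$. Consider the curve

$$x(t)=(r\cos\omega,\ r\sin\omega,\ \zeta),\qquad \dot\omega=\mu,\quad\omega(0)=0.$$

Along it, $\varepsilon(x)=2\zeta^2/K$ and $\sigma(x)=\zeta/K$. Define

$$m_1=-\frac{K^3}{\zeta^3}\Big(\gamma\alpha+\frac{\dot r}{\mu r}\Big),\qquad m_2=-\frac{K^3}{\zeta^3}\Big(\gamma\alpha\zeta+\frac{\dot\zeta}{\mu}\Big).$$

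These are functions of $\zeta$ that do not depend on $t_0$, because $\beta=\alpha\zeta/4$ and

$$\alpha=(\zeta/4)^{q/p},\qquad \frac{\dot\zeta}\mu=-\frac{4p(\zeta/4)^{1/p}}{2-\gamma\beta},\qquad \frac{\dot r}r=-\frac{(1-4/K)\zeta\dot\zeta}{r^2}.$$

Since $q/p\ge3$ and $1/p\ge4$, there is a constant $c_1=c_1(p,q)$ such that

$$|m_i|+|\zeta m_i'|\le c_1(\gamma+\zeta)\qquad(0<\gamma\le1,\ 0<\zeta\le\tfrac12).$$

Fix $\gamma$ and $\zeta_0$ so small that (22) holds on $(0,\zeta_0]$, and continue each $m_i$ by its value at $\zeta_0$ on $[\zeta_0,1]$. This defines $f$. If $4t_0^{-p}<\zeta_0$, the choice of $m_1,m_2$ gives

$$\dot x=\mu\,\big(Jx-B(x)-\gamma\alpha x\big). \tag{26}$$

It remains to identify (26) with (4). Put

$$u=\lambda(Jx-B(x)-\gamma\alpha x),\qquad \xi^1=x+u,\qquad \xi^2=x+(2-\gamma\beta)u .$$

Along the curve, $\xi^j=x+j\lambda Jx+O(\lambda^4)$ for $j=1,2$, with constants independent of $t_0$. Hence

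$$(\xi^j_1)^2+(\xi^j_2)^2=1-\Big(16-\frac{64}K-j^2\Big)\lambda^2+O(\lambda^4),\qquad \xi^j_3=4\lambda+O(\lambda^4),$$

$$\ell(x,\xi^j)=\frac{32-40j}{K}\,\lambda^2+O(\lambda^4).$$

For large $t_0$ and all $t\ge0$, the points $x,\xi^1,\xi^2$ are therefore interior to $C$, and $\ell(x,\xi^j)<0$. Near each $\xi^j$, the convex function $f(x,\cdot)$ is thus affine with gradient $B(x)-Jx$. The identities

$$\lambda(B(x)-Jx+\gamma\alpha x)+\xi^1-x=0,\qquad \lambda(B(x)-Jx+\gamma\alpha\xi^1)+\xi^2-\xi^1=0$$

are then the optimality conditions for the two proximal steps. So $z=\xi^1$ and $y=\xi^2$, and (26) says that the curve solves (4).

The strict inequalities persist near the graph of the curve. There the vector field of (4) is the Lipschitz field in (26), so the solution is unique. Finally, its distance to $Sol(f,C)$ is $r(t)$, which tends to $1$. ■

For $(p,q)=(\frac14,\frac34)$ we have $\lambda^3/\alpha\equiv1$, while (B1), (B2) and the derivative condition in (B3)(b) all hold. Thus $\lambda^3/\alpha\to0$ cannot be weakened to boundedness of $\lambda^3/\alpha$.

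**Example 4.2.** Let $C=H=\mathbb R$, $f=0$ and $g(x,y)=x(y-x)$. System (4) becomes $\dot x=-\beta(2-\beta)x$. For power schedules with $p+q>1$, the coefficient is integrable. Hence no solution with $x^0\ne0$ tends to $\hat x=0$.

**Corollary 4.1.** *Let $p,q>0$, $\lambda=(t+t_0)^{-p}$ and $\alpha=(t+t_0)^{-q}$. The following are equivalent.*

(i) *For every $t_0>0$ and all data satisfying Assumption 3.1, every strong global solution of (4) converges strongly to $\hat x$.*

(ii) *$q<3p$ and $p+q\le1$.*

*Proof.* Theorem 3.1 and Remark 3.1 show that (ii) implies (i). Theorem 4.1 and Example 4.2 exclude all other pairs. ■

## 5. CONCLUSION

For monotone Lipschitz-type equilibrium problems and slowly varying parameters, the condition $\lambda=o(\alpha)$ for system (4) can be relaxed to $\lambda=o(\alpha^{1/3})$, but not to $\lambda=O(\alpha^{1/3})$. This determines exactly which decaying power schedules guarantee convergence. The Euler scheme with relaxation parameters bounded away from zero does not inherit the larger stepsizes. Theorem 3.1 also applies to narrower classes, such as Lipschitz variational inequalities and the strongly Lipschitz-type bifunctions of [3], but we have not determined the optimal exponent within those classes.
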